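# Runtime Analysis of Random Local Search on Jump with Many, Possibly Harmful, Auxiliary Objectives and Repeated Relearning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EA+RL method uses reinforcement learning to decide which of several objectives a local search should follow. Antipov and Buzdalova proved that, with restarts and two auxiliary objectives, it optimizes JUMP with gap $\ell$ in expected time $O(n^2\log n/\ell)$. Bendahi, Fradin and Lerasle later obtained $\Theta(n^2/\ell^2+n\log n)$ with a different reward and slightly extended objectives. Both analyses treat three fixed objectives, each of which is constant outside the region where it helps.**

**We consider any pool of $m$ objectives that depend only on the number of one-bits. We assume that the range of this number splits into $k$ intervals, each with an objective that is helpful throughout it. Apart from this, the objectives may be arbitrarily harmful. We propose a modification of EA+RL, with a new learning agent and one additional comparison in the acceptance rule, that knows neither $k$ nor $\ell$. From the usual all-zeros start it needs at most $nH_n+(m-1)nH_k+O(mn)$ evaluations in expectation, where $H_j$ is the $j$-th harmonic number. For $k<\ell$ and $m(k+1)\le n$, this is worst-case optimal up to the $O(mn)$ term among single-trajectory algorithms that flip one random bit and observe only objective values. If the bits may instead be tried in a fixed order, then $O(mn)$ evaluations always suffice, and $O(n+km)$ suffice in expectation from a uniformly random start. On the original JUMP problem the two algorithms take $n\ln n+O(n)$ and $O(n)$ evaluations for every $\ell$.**

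## I. INTRODUCTION

An objective that is hard to optimize directly may become easy when the optimizer can follow other objectives for part of the run [9]. Such auxiliary objectives rarely come with a description of where they are useful. One of them may lead across a plateau and then lead away from the optimum. The optimizer therefore has to find out which objective to trust, and it has to revise this choice as the run goes on.

### A. EA+RL: Learning Which Objective to Follow

In the EA+RL method [4], a reinforcement learning agent picks an objective, an evolutionary algorithm makes one step with it, and the agent is rewarded according to the outcome. Petrova, Buzdalova and Buzdalov [14] adapted the method to objectives whose usefulness changes over time. Petrova and Buzdalova [13] studied objectives that switch between helpful and obstructive, using among others an $\varepsilon$-greedy agent with a single state. Learning has also been analysed for the selection of mutation operators, for example in [11], [12].

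### B. Research Questions

Antipov and Buzdalova [1] asked how well EA+RL leaves local optima and how it behaves when each objective helps in only one part of the run. They left open whether it can relearn several times, and how to time its restarts without analysing the problem in advance. We study a quantitative form of these questions.

(i) What does it cost to choose among $m$ possibly harmful objectives when the right choice changes $k-1$ times?

(ii) Can a modification of EA+RL attain this cost without knowing $k$ or the places of the changes?

### C. Optimizing JUMP with Selected Objectives

The main theorem of [1] concerns random local search (RLS) on JUMP with the auxiliary objectives LEFTBRIDGE and RIGHTBRIDGE. It bounds the expected runtime of EA+RL with restarts by $O(n^2\log n/\ell)$.

The closest later work, and to our knowledge the best published bound, is the LRSAO algorithm of Bendahi, Fradin and Lerasle [2]. It computes rewards from the selected objective and penalizes moves on plateaus. With both bridges lengthened by one step, $2\le\ell\le\lfloor\frac{n-1}{2}\rfloor-2$ and suitable learning parameters, its expected runtime is $\Theta(n^2/\ell^2+n\log n)$.

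We replace the three fixed objectives by an arbitrary *$k$-covering pool* of $m$ objectives, defined in Section II-B. All objectives in such a pool depend only on the number of one-bits, and $k$ intervals, each with a helpful objective, cover the way to the optimum. The problem of [1] has $m=k=3$. We prove three results.

- **Upper bound (Theorem 1).** A modified EA+RL started at $0^n$ needs at most $nH_n+(m-1)nH_k+17mn$ evaluations in expectation. From any other start, twice this bound holds. So for a constant number of objectives, any number of relearnings is possible in time $O(n\log n)$. On the problem of [1] the bound is $n\ln n+O(n)$ for all $\ell$.
- **Linear time (Theorem 2).** A variant that scans the bits in a fixed order needs $O(mn)$ evaluations from every start, and $O(n+km)$ in expectation from a uniformly random start. On JUMP this is asymptotically below the bounds of [1] and [2] for every $\ell$.
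- **Lower bound (Theorem 3).** Let $m\ge2$, $k<\ell$ and $m(k+1)\le n$. Every single-trajectory algorithm that starts at $0^n$, flips one random bit at a time and sees only objective values needs at least $nH_n+(m-1)nH_k-2mn$ evaluations in expectation on some pool.

The upper bounds are for new algorithms, which change the acceptance rule of [1] as well as its agent. Theorem 4 shows that, with the original objectives and acceptance rule, no agent that selects independently of the offspring can remove the term $n^2/\ell^2$.

Several ingredients have precedents. Comparing an offspring with an earlier individual resembles late acceptance [3], and forbidding the reversal of a move is the basic idea of tabu search [8]. Penalties, and rewards computed from auxiliary objectives, appear in [2]. Keeping a set of unpenalized candidates until it runs empty follows the marking algorithm for paging [7]. Stagnation counters control RLS in [15], and trying bits in a fixed order goes back at least to [6].

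Section II defines the algorithm and the objectives, and Section III proves the upper bound. Section IV treats the linear-time modification. Section V compares the upper bound with lower bounds, and Section VI lists open problems.

## II. PROBLEM STATEMENT

We work with bit strings of length $n\ge3$. The number $|x|$ of one-bits in $x$ is its *level*. The target objective has the unique optimum $1^n$. The algorithm selects from a *pool* $F$ of $m$ objectives, which may or may not contain the target.

The *runtime* is the number of evaluations of one objective on one string. Evaluations made for computing rewards or for testing optimality are counted. Stored values are reused at no cost.

### A. Algorithm Description

Besides the current individual $x$, the algorithm stores the individual $u$ that $x$ replaced. We say that an objective $f$ *approves* an offspring $y$ if

$$f(y)\ge f(x)\quad\text{and}\quad f(y)>f(u).\tag{1}$$

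The first inequality is the usual rule of RLS, and the second is our addition.

The agent has a single state and is $\varepsilon$-greedy. After each accepted step it penalizes all objectives that would not have approved this step. Once every objective carries a penalty, the agent forgets everything except the last step. The individual is never reset.

The exploration rate grows with the number $\tau$ of iterations spent on the current individual. It also grows with a counter $\kappa$ of the agent's resets, so an agent that has had to relearn often gives up its current choice sooner. The only parameter is the learning rate $\alpha\in(0,1)$, and its value does not affect the run.

**Algorithm 1** RLS controlled by a relearning agent

1. $u\leftarrow0^n$, $x\leftarrow0^n$; evaluate the pool on $u$ and $x$
2. $Q(g)\leftarrow0$ for all $g\in F$; $\kappa\leftarrow1$; $\tau\leftarrow1$
3. **while** $x$ is not optimal for the target **do**
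   - $\varepsilon\leftarrow\min\{1,\sqrt{\kappa\tau/n}\}$
   - with probability $\varepsilon$ draw $f$ uniformly from $F$, otherwise uniformly from the maximizers of $Q$
   - $y\leftarrow x$ with one uniformly random bit flipped
   - **if** $f$ approves $y$ **then**
     - for all $g\in F$: $r(g)\leftarrow0$ if $g$ approves $y$, and $r(g)\leftarrow-1$ otherwise
     - for all $g\in F$: $Q(g)\leftarrow(1-\alpha)Q(g)+\alpha r(g)$
     - **if** $\max_gQ(g)<0$ **then** $Q(g)\leftarrow\alpha r(g)$ for all $g\in F$, and $\kappa\leftarrow\kappa+1$
     - $u\leftarrow x$; $x\leftarrow y$; $\tau\leftarrow1$
   - **else** $\tau\leftarrow\tau+1$

The start $0^n$ is the one used in [1] and [2]. More generally, we call a pair $(u,x)$ *ascending* if $u=x=0^n$ or $|u|=|x|-1$, and we allow line 1 to use any ascending pair.

### B. Definition of Objectives

As in [1], every objective $f\in F$ depends only on the level. We write $f(i)$ for its value on level $i$ and put $f(-1)=f(0)$. We call $f$ *helpful on level $i\in[0..n-1]$* if

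$$f(i+1)\ge f(i)\quad\text{and}\quad f(i+1)>f(i-1).$$

For $1\le k\le n$, the pool is *$k$-covering* if $[0..n-1]$ can be partitioned into at most $k$ intervals such that, for each interval, some objective is helpful on all its levels. Nothing else is assumed. Outside its interval an objective may decrease, oscillate or have any number of local optima, and some objectives may never be helpful.

The following fact is immediate from the definition:

$$\text{if } f(j)\le j \text{ for all } j\ge0 \text{ and } f(i+1)=i+1,\text{ then } f \text{ is helpful on level } i.\tag{2}$$

For $1\le\ell\le\lfloor\frac{n-1}{2}\rfloor$, each of the three objectives of [1] has the value $i$ on the levels $i$ listed below and the value $0$ elsewhere. The last column follows from (2).

| Objective | Equal to $i$ for | Helpful on |
|---|---|---|
| LEFTBRIDGE | $i\le\ell$ | $[0..\ell-1]$ |
| JUMP$_\ell$ | $\ell<i<n-\ell$ or $i=n$ | $[\ell..n-\ell-2]$ |
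| RIGHTBRIDGE | $i\ge n-\ell$ | $[n-\ell-1..n-1]$ |

Hence every pool containing these three objectives is $3$-covering.

## III. RUNTIME ANALYSIS OF THE RELEARNING AGENT

Our main result is the following.

**Theorem 1** (Runtime with repeated relearning)**.** *For every $k$-covering pool of $m$ objectives, the expected runtime of Algorithm 1, started from $0^n$ or from any ascending pair, is at most*

$$nH_n+(m-1)nH_k+17mn.$$

We first show that the level never decreases and that the agent's knowledge on each level is deterministic. We then bound the time spent on one level and sum over all levels.

### A. The Individual: No Step Is Undone

Let $A_i\ne\emptyset$ be the set of objectives that are helpful on level $i$.

**Lemma 1** (Approval)**.** *Let $(u,x)$ be ascending with $|x|=i<n$, and let $y$ differ from $x$ in one bit. Then $f$ approves $y$ if and only if $|y|=i+1$ and $f\in A_i$.*

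*Proof:* If $|y|=i-1$, then $|y|=|u|$. So $f(y)=f(u)$, and (1) fails. If $|y|=i+1$, then (1) is the definition of $f\in A_i$. ∎

Thus the pair $(u,x)$ stays ascending, and the algorithm passes through the levels one by one. On leaving level $i$, exactly the objectives in $A_i$ receive the reward $0$.

### B. The Agent: At Most $k-1$ Resets

Let $V_i$ be the set of objectives with $Q(g)=0$ while $|x|=i$. All other $Q$-values are negative. On the initial level $V_i=F$, and the update rule gives

$$V_{i+1}=\begin{cases}V_i\cap A_i,&\text{if this set is not empty},\\ A_i,&\text{otherwise.}\end{cases}$$

In the second case we call $i$ a *reset level*, and in the first case an *ordinary level*. Each $V_i$ is non-empty, so it is the set of maximizers of $Q$. The sets $V_i$ and the values of $\kappa$ depend only on the pool and on the initial level. Let $K$ be the final value of $\kappa$, so that there are $K-1$ reset levels.

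**Lemma 2** (Number of resets)**.** $K\le k$.

*Proof:* Consider an interval of the partition and an objective $f$ that is helpful throughout it. If $f\in V_i$ on a level $i$ of the interval, then $f$ stays in these sets until the interval ends, and no reset occurs in the meantime.

After a reset on a level $i$ of the interval we have $f\in A_i=V_{i+1}$. So each interval contains at most one reset level. The interval containing the initial level has none, since there $V_i=F$ at the start. ∎

We call the ordinary levels with a common value of $\kappa$ an *epoch*. There are at most $K$ epochs. Each consists of consecutive levels, and on each of them $V_{i+1}\subseteq V_i$.

### C. The Time Spent on One Level

Let $N_i$ be the number of iterations spent on level $i$, and write $d=n-i$.

**Lemma 3** (Waiting times)**.**

*(a) On an ordinary level, $E[N_i]\le\dfrac nd\cdot\dfrac{m}{|V_{i+1}|}$.*

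*(b) On an ordinary level with $|V_{i+1}|>|V_i|/2$,*

$$E[N_i]\le\frac nd\left(\frac{|V_i|}{|V_{i+1}|}+4m\sqrt{\frac Kd}\right).$$

*(c) On the reset level where the counter has the value $\kappa$,*

$$E[N_i]\le\frac nK+\frac{mn}{d}\sqrt{\frac K\kappa}.$$

*Proof:* Put $p=d/n$, $a=|V_i\cap A_i|/|V_i|$ and $\varepsilon_\tau=\min\{1,\sqrt{\kappa\tau/n}\}$. Given that the first $\tau-1$ iterations on this level failed, Lemma 1 shows that the next one succeeds with probability

$$q_\tau=p\left((1-\varepsilon_\tau)\,a+\varepsilon_\tau\frac{|A_i|}{m}\right).$$

(a) Both $a$ and $|A_i|/m$ are at least $|V_{i+1}|/m$. Hence $q_\tau\ge p|V_{i+1}|/m$ for all $\tau$.

(b) Write $N=N_i$, which is almost surely finite by (a). Since $\Pr[N=\tau]=\Pr[N\ge\tau]\,q_\tau$, we have

$$E[N]=\sum_{\tau\ge1}\Pr[N\ge\tau]=E[1/q_N].$$

By convexity of $z\mapsto1/z$ and $|A_i|\ge1$, we have $p/q_\tau\le1/a+m\varepsilon_\tau$. Therefore

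$$E[N]\le\frac1p\left(\frac1a+mE[\varepsilon_N]\right).\tag{3}$$

Let $t=n/(4K)$. For $\tau\le t$ we have $\varepsilon_\tau\le1/2$, and so $q_\tau\ge p/4$ because $a>1/2$. It follows that

$$E[\min\{N,t\}]=\int_0^t\Pr[N>s]\,ds\le\sum_{j\ge0}\left(1-\frac p4\right)^j=\frac4p.$$

Moreover, $\varepsilon_N\le2\sqrt{K\min\{N,t\}/n}$. For $N\le t$ this follows from $\kappa\le K$, and for $N>t$ the right side equals $1$. Jensen's inequality now gives $E[\varepsilon_N]\le4\sqrt{K/d}$. Substituting this and $a=|V_{i+1}|/|V_i|$ into (3) proves (b).

(c) Fewer than $n/K$ iterations have $\tau<n/K$. In all later iterations $\varepsilon_\tau\ge\sqrt{\kappa/K}$, and thus $q_\tau\ge\frac pm\sqrt{\kappa/K}$. ∎

### D. The Total Runtime

*Proof of Theorem 1:* Give level $i$ the budget $b_i=n/d$ if $d>K$, and $b_i=mn/d$ if $d\le K$. By Lemma 2,

$$\sum_{i=0}^{n-1}b_i=nH_n+(m-1)nH_K\le nH_n+(m-1)nH_k.$$

We bound the total excess $\sum(E[N_i]-b_i)$ over the visited levels, which fall into four classes.

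1) *Reset levels.* The reset level with counter $\kappa$ is followed by $K-1-\kappa$ further reset levels, so $d\ge K-\kappa$. Lemma 3(c) gives

$$E[N_i]\le\frac nK+\frac{mn}d+\frac{mn}{K-\kappa}\left(\sqrt{\frac K\kappa}-1\right)\le\frac nK+\frac{mn}d+\frac{mn}{\sqrt{\kappa K}}.$$

In both cases of the definition of $b_i$ we have $mn/d\le b_i+mn/K$. Since $\sum_{\kappa<K}\kappa^{-1/2}\le2\sqrt K$, the excess of this class is at most $n+mn+2mn\le4mn$.

2) *Ordinary levels with $d\le K$.* By Lemma 3(a) there is no excess.

3) *Ordinary levels with $d>K$ and $|V_{i+1}|\le|V_i|/2$.* By Lemma 3(a), $E[N_i]\le mn/(K|V_{i+1}|)$. Within an epoch, $|V_{i+1}|$ at least halves from one such level to the next and never falls below $1$. So the values $1/|V_{i+1}|$ sum to at most $2$ per epoch. The excess over all epochs is at most $2mn$.

4) *Ordinary levels with $d>K$ and $|V_{i+1}|>|V_i|/2$.* By Lemma 3(b),

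$$E[N_i]-b_i\le\frac nK\big(|V_i|-|V_{i+1}|\big)+4mn\sqrt K\,d^{-3/2}.$$

The differences $|V_i|-|V_{i+1}|$ sum to less than $m$ per epoch, and $\sum_{d>K}d^{-3/2}\le2/\sqrt K$. The excess is at most $mn+8mn=9mn$.

Hence the expected number of iterations is at most $nH_n+(m-1)nH_k+15mn$.

Each iteration evaluates $f(y)$. Each accepted step evaluates in addition the other $m-1$ objectives and the target. Together with the initialization, these additional evaluations number at most $mn+m+1\le2mn$. ∎

The learning is essential for this bound. With uniform selection, rule (1) needs $mnH_n$ iterations in expectation from $0^n$ whenever each level has exactly one helpful objective.

### E. Consequences for JUMP and Other Starts

**Corollary 1** (JUMP)**.** *For every $1\le\ell\le\lfloor\frac{n-1}2\rfloor$, Algorithm 1 with the three objectives of [1] optimizes JUMP$_\ell$ in expected time at most $nH_n+55n$. If any $m-3$ further functions of the level are added to the pool, the expected time is at most $nH_n+19mn$.*

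*Proof:* Apply Theorem 1 with $k=3$ and $H_3=11/6$. ∎

In particular, $o(\log n)$ arbitrarily harmful functions of the level do not change the leading term $n\ln n$.

**Corollary 2** (Arbitrary start)**.** *Let $x_0$ be any string and let $x_1$ be a neighbour of it. Run two copies of Algorithm 1, started with $(u,x)=(x_0,x_1)$ and $(u,x)=(x_1,x_0)$, and alternate their evaluations. On a $k$-covering pool, the optimum is found in expected time at most twice the bound of Theorem 1.*

*Proof:* One of the two pairs is ascending. ∎

For some pools the acceptance rule of RLS can be left untouched. Call $f$ *strongly helpful* on level $i$ if $f(i-1)<f(i)\le f(i+1)$, where the first inequality is dropped for $i=0$.

Suppose the pool is $k$-covering in this stronger sense. In (1), replace $f(y)>f(u)$ by $f(x)>f(u)$, and regard this condition as true while $u=x=0^n$. It does not involve the offspring, so the agent can check it when selecting and skip the iteration if it fails. Every executed iteration is then an ordinary RLS step.

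Lemma 1 holds for this variant with "strongly helpful" in place of "helpful". The rest of the proof uses rule (1) only through Lemma 1, so Theorem 1 holds as well. This applies to the lengthened bridges of [2], which equal $i$ for $i\le\ell+1$ and for $i\ge n-\ell-1$ respectively. The three intervals are then $[0..\ell]$, $[\ell+1..n-\ell-2]$ and $[n-\ell-1..n-1]$.

## IV. A MODIFICATION WITH LINEAR RUNTIME

The logarithmic factors in Theorem 1 come from drawing bit positions independently. They disappear if the positions are tried in order. A difficulty remains, since a rejection may mean either that the bit was already correct or that the objective has stopped being helpful. We therefore search over bits and objectives simultaneously.

Number the pool cyclically as $f_0,\dots,f_{m-1}$. The agent is now just a pointer $c$ to the last successful objective. Given a start $x_0$, let $x_1$ be $x_0$ with its first bit flipped. We run two copies of the following procedure as in Corollary 2.

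**Algorithm 2** Scanning local search (one copy)

1. $j\leftarrow1$; $c\leftarrow0$
2. **while** $x$ is not optimal for the target **do**
   - list the pairs $(s,b)\in[1..m]\times[1..n-j]$ by increasing $sb^2$, breaking ties arbitrarily
   - try them in turn until $f_{(c+s-1)\bmod m}$ approves the string $y$ obtained from $x$ by flipping bit $j+b$; if no pair succeeds, halt this copy
   - $u\leftarrow x$; $x\leftarrow y$; $j\leftarrow j+b$; $c\leftarrow(c+s-1)\bmod m$

**Theorem 2** (Runtime of the scanning modification)**.** *On every $k$-covering pool of $m$ objectives, the two copies of Algorithm 2 find the optimum within $14mn$ evaluations from every start. If $x_0$ is uniformly random, the expected runtime is at most $81(n+km)$.*

*Proof:* Consider the copy in which the first bit of $x$ is one. We show by induction that, at the start of each round of its loop, $(u,x)$ is ascending and the first $j$ bits of $x$ are ones.

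By Lemma 1, a pair $(s,b)$ succeeds exactly when its objective is helpful on the current level and bit $j+b$ is zero. Let $s^*$ be the least $s$ with the first property and $b^*$ the least $b$ with the second. Both exist while $x\ne1^n$. The pair $(s^*,b^*)$ is the unique successful pair with minimal $sb^2$, so it is chosen. This preserves the invariant.

Every pair tried in the round satisfies $sb^2\le s^*(b^*)^2$. Counting these pairs first by $b$ and then by $s$, their number is at most each of

$$\sum_{b\ge1}\frac{s^*(b^*)^2}{b^2}=\frac{\pi^2}6s^*(b^*)^2\qquad\text{and}\qquad\sum_{s=1}^mb^*\sqrt{\frac{s^*}s}\le2mb^*.\tag{4}$$

A pair costs at most three evaluations, and the target is evaluated at most $n$ times. The values $b^*$ sum to less than $n$. By the second bound in (4), this copy finishes within $6mn+n$ evaluations, and the two copies together within $14mn$.

Now let $x_0$ be uniformly random, and let $D$ be the number of zeros among its last $n-1$ bits. There are $D$ rounds, on the levels $n-D,\dots,n-1$. The values $s^*$ are therefore determined by $D$.

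Within an interval of the partition, the pointer $c$ never moves past the objective that is helpful throughout this interval. So it advances by at most $m-1$ there in total. Consequently $\sum s^*\le n+km$.

Given $D\ge1$, the zeros form a uniformly random $D$-subset of $n-1$ positions. The gaps between them are exchangeable, so in every round $\Pr[b^*\ge b\mid D]=\binom{n-b}D/\binom{n-1}D$. Hence

$$E[(b^*)^2\mid D]\le2\sum_{b=1}^{n-D}b\,\frac{\binom{n-b}D}{\binom{n-1}D}=2\,\frac{\binom{n+1}{D+2}}{\binom{n-1}D}.$$

The value $D$ occurs with probability $\binom{n-1}D2^{-(n-1)}$, so the last expression has mean at most $2\cdot2^{n+1}/2^{n-1}=8$.

By the first bound in (4), the expected number of pairs tried is at most $\frac{4\pi^2}3(n+km)$. The two copies thus use at most $8\pi^2(n+km)+2n\le81(n+km)$ evaluations in expectation. ∎

For the problem of [1], Theorem 2 gives at most $42n$ evaluations for every $\ell$ and every start. A uniformly random start has expected distance $n/2$ from the optimum. So when $km=O(n)$, the order $n$ is optimal among algorithms that move by evaluated one-bit flips.

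Fast black-box algorithms designed specifically for JUMP were already known [5]. Algorithm 2 uses nothing about the form of the target and works for every covering pool.

## V. COMPARISON WITH LOWER BOUNDS

### A. The Cost of Relearning Is Unavoidable

A *selection algorithm* starts at $0^n$ and repeats the following iteration.

1. It flips a uniformly random bit of the current individual.
2. It evaluates one or more adaptively chosen objectives, from the pool or the target, on the offspring.
3. It moves to the offspring or discards it.

It may also evaluate objectives on any string that has been current, and it may restart at $0^n$. Its decisions may depend in any way on the values seen and on its own random choices, but not on the bits of the strings. The algorithms of [1] and [2] and Algorithm 1 are of this kind. Algorithm 2 is not.

**Theorem 3** (Lower bound)**.** *Let the target be JUMP$_\ell$, and let $m\ge2$, $1\le k<\ell$ and $m(k+1)\le n$. For every selection algorithm there is a $k$-covering pool of $m$ objectives on which the expected runtime is at least*

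$$nH_n+(m-1)nH_k-2mn.$$

We use a random pool $f_1,\dots,f_m$. Put $f_j(i)=i$ for all $j$ when $i\le n-k$ or $i=n$. Call the levels $i=n-k,\dots,n-2$ *hard*. For each hard level, in increasing order, draw $a_i\in[1..m]$ uniformly and independently, and put

$$f_{a_i}(i+1)=i+1,\qquad f_j(i+1)=f_j(i-1)\quad\text{for }j\ne a_i.$$

All values satisfy $f_j(i)\le i$. By (2), $f_{a_i}$ is helpful on the hard level $i$, and all objectives are helpful on $[0..n-k-1]$ and on level $n-1$. Take $[0..n-k-1]$ and the $k-1$ hard levels as intervals, and attach level $n-1$ to the last of them. This shows that the pool is $k$-covering.

Let $T_i$ be the number of evaluations between the first arrival on level $i$ and the first arrival on level $i+1$. We may assume that all $E[T_i]$ with $i\le n-2$ are finite, since otherwise the theorem is immediate.

**Lemma 4** (Hard levels)**.** *For a hard level $i=n-d$, we have $E[T_i]\ge mn/d-2m$, where the expectation includes the choice of the pool.*

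*Proof:* Condition on the run up to the first arrival on level $i$ and on all $a_h$ with $h<i$. So far only levels up to $i$ have been evaluated, so $a_i$ is still uniform. Put $p=d/n$.

Call an offspring *critical* if its parent is on level $i$. Each critical offspring lies on level $i+1$ with probability $p$, independently of everything before, and on level $i-1$ otherwise. The target is $0$ on both levels, because $2\le d<\ell$.

A *probe* is the first evaluation of some $f_j$ on a critical offspring, made before the decision about this offspring. Whenever the algorithm decides to move to a critical offspring, we add *virtual probes* for all pool objectives not yet probed on it.

A real or virtual probe is a *hit* if $j=a_i$ and the offspring is on level $i+1$. Every other probe of $f_j$ has the value $f_j(i-1)$. Level $i+1$ cannot be reached without a hit. Let $P$ be the number of probes up to and including the first hit.

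We claim that $\Pr[P>t]\ge(1-p)^{t/m}$ for all integers $t\ge0$. The algorithm sees only values that depend on levels, so we may generate the run from the directions, up or down, of its mutations. Fix the algorithm's random choices and the random numbers that decide the directions of non-critical mutations.

Consider the reference run in which all critical offspring go down. It does not depend on $a_i$. Let $t_j$ be the number of probes of $f_j$ among its first $t$ probes, so that $\sum_jt_j\le t$.

Suppose that $a_i=j$ and that the $t_j$ critical offspring concerned also go down in the actual run. This has conditional probability $(1-p)^{t_j}$. Then the actual run sees the same values and makes the same moves as the reference run up to the $t$-th probe. Indeed, any other critical offspring returns the same values on both levels. If it is moved to before the $t$-th probe, then it has been probed with $f_j$ and is one of the $t_j$. So none of the first $t$ probes is a hit, and by convexity

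$$\Pr[P>t]\ge\frac1m\sum_{j=1}^m(1-p)^{t_j}\ge(1-p)^{t/m}.$$

This proves the claim. Summing over $t\ge0$ gives

$$E[P]\ge\frac1{1-(1-p)^{1/m}}\ge\frac m{-\ln(1-p)}\ge\frac{m(1-p)}p=\frac{mn}d-m.$$

It remains to pay for the virtual probes. Let $B$ be the number of moves from level $i$ to level $i-1$ before level $i+1$ is reached. Then $E[B]\le E[T_i]<\infty$, and there are at most $m(B+1)$ virtual probes.

After each of these $B$ moves, the algorithm must generate an offspring on level $i$ from a parent on level $i-1$. This takes at least $n/(d+1)\ge m$ such offspring in expectation, and each costs an evaluation that is not a probe. Therefore

$$E[T_i]\ge E[P]-m(E[B]+1)+mE[B]\ge\frac{mn}d-2m.\qquad∎$$

*Proof of Theorem 3:* On every level, $E[T_{n-d}]\ge n/d$, because a zero-bit must be flipped. We use this for $d>k$ and Lemma 4 for $2\le d\le k$. The expected time until level $n-1$ is reached is then at least

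$$n(H_n-H_k)+mn(H_k-1)-2m(k-1).$$

Since $2m(k-1)\le2n\le mn$, this is at least the stated bound. It is an average over pools, so some pool attains it. ∎

Under the conditions of Theorem 3, the best worst-case expected runtime of a selection algorithm is therefore

$$nH_n+(m-1)nH_k\pm O(mn).$$

Algorithm 1 attains it up to a factor $1+o(1)$ whenever $k\to\infty$ or $m=o(\log n)$. The estimate $E[T_{n-d}]\ge n/d$ holds for every pool, so the leading term $n\ln n$ in Corollary 1 is also optimal among selection algorithms.

### B. The Original Acceptance Rule Is an Obstacle

A lower bound of order $n^2/\ell^2$ was proved for LRSAO in [2]. With the original bridges, it holds for a whole class of agents.

**Theorem 4** (Original acceptance rule)**.** *Let $1\le\ell\le n/2-1$. Consider a selection algorithm that, in each iteration, picks one of the three objectives of [1] independently of the offspring $y$ and accepts $y$ exactly when $f(y)\ge f(x)$. Its expected runtime on JUMP$_\ell$ is at least*

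$$\frac{n(n-\ell-1)}{(\ell+1)(\ell+2)}.$$

*Proof:* On level $n-\ell-1$, JUMP$_\ell$ rejects every offspring. Both bridges have the value $0$ there and accept every offspring. So each accepted mutation on this level goes up with probability $(\ell+1)/n$.

If the expected runtime is finite, the expected number of downward moves before the first upward one is $(n-\ell-1)/(\ell+1)$. After each of them, the return to this level takes at least $n/(\ell+2)$ iterations in expectation, with or without restarts. ∎

## VI. CONCLUSION AND FUTURE WORK

For objectives that depend only on the number of one-bits, a modified EA+RL can relearn any number of times, even among harmful objectives. It needs no restart of the individual and no threshold tuned to the problem. With $m$ objectives and $k$ intervals of helpfulness, the cost beyond $nH_n$ is $(m-1)nH_k+O(mn)$. In the range of Theorem 3, no selection algorithm improves this by more than $O(mn)$ in the worst case. On JUMP we obtain $n\ln n+O(n)$ evaluations with random bit flips and $O(n)$ with a fixed order of bits, for every gap size.

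Three questions remain open. Lemma 1 relies on all objectives being functions of the level, and we do not know the cost of selection when harmful objectives may have other forms. Our lower bound needs $m(k+1)\le n$, and beyond this range it may pay to accept offspring without any evidence of progress. Finally, our agent learns from the values of the auxiliary objectives, and it would be interesting to determine what is possible when rewards come from the target alone.
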